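\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\nm}[1]{\lVert #1\rVert_1}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\rS}{\boldsymbol{\mathcal{S}}}

\title{A Short Proof of the Expander Bound\\ for Link Delay Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delay tomography recovers the delays of individual links from their sums along given paths. Firooz and Roy stated that, if the routing matrix is a $(2k,d,\epsilon)$-expander with $\epsilon\le 1/4$, then the expected error of $l_1$ minimization is at most $2(1+2\epsilon)/(1-2\epsilon)$ times the expected total delay outside the $k$ congested links. We prove this in three elementary steps: enlarge the congested set greedily, sum over the paths that meet it, and sum over the paths that avoid it. The proof uses no probability and no outside result. It gives the bound for every congestion pattern, and it gives a finite constant for every $\epsilon<1/2$. We also give a short proof of their result on irregular networks with one congested link, and show that its extension to several congested links is false.
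\end{abstract}

\section{Introduction}\label{S:intro}

An operator who wants to locate congestion often has no access to the interior of the network. \emph{Network tomography} \cite{vardi} works instead with what can be observed indirectly, such as the travel times of probes sent between boundary nodes. Since delays add along a path, these measurements satisfy
\begin{equation}\label{E:model}
\by=\bR\bx,
\end{equation}
where $\bx\in[0,\infty)^n$ lists the link delays and $\bR$ is the $r\times n$ binary routing matrix. Typically $r<n$, so $\by$ does not determine $\bx$. Estimation may still be possible when most of the delay sits on at most $k$ congested links.

\begin{definition}
A network is $k$-identifiable if distinct delay vectors with at most $k$ nonzero entries give distinct measurements.
\end{definition}

The standard estimator is the linear program (LP)
\begin{equation}\label{E:LP}
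\min_{\bx'\in\mathbb{R}^n}\nm{\bx'}\quad\text{s.t.}\quad\bR\bx'=\by.
\end{equation}
Berinde et al.\ \cite{berinde} bounded its error when $\bR$ comes from an expander graph with error parameter $\epsilon<1/6$. Firooz and Roy \cite{FR} found that many routing matrices miss this threshold, and relaxed it to $\epsilon\le1/4$ with a smaller constant. Their main result, \cite[Thm.~3]{FR}, bounds the error on average over a random set of at most $k$ congested links. Its deterministic version for $k=1$ is \cite[Thm.~1]{FR}.

Weaker expansion has also been treated by other means. Feldman et al.\ \cite{feldman} analyzed LP decoding of expander codes with a dual witness built from a matching. Viderman \cite{vidLP} simplified their proof, and Dimakis et al.\ \cite{DSV} transferred such guarantees to Eq.~\eqref{E:LP}. For nonnegative, exactly sparse vectors, Khajehnejad et al.\ \cite{KDXH} (with perturbed matrices) and Wang et al.\ \cite{WXT} proved uniqueness under weak expansion. Chandar et al.\ \cite{CSW} bounded the error of a message-passing decoder for nonnegative vectors and $\epsilon<1/2$, with a factor that grows with the number of links per path. We know of no proof of \cite[Thm.~3]{FR} other than the argument in \cite{FR}, which has a gap (Section~\ref{SS:compare}).

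\subsection{Contributions and Organization}

Our main contribution is a short, self-contained proof of Theorem~\ref{T:main}, which contains \cite[Thms.~1 and~3]{FR}. The idea is to replace the congested set by a set less than twice as large, chosen so that each remaining link has at most a $2\epsilon$ fraction of its paths in common with it. Two sums then finish the proof.

The ingredients have precedents. The greedy enlargement is, with a different threshold, the one in Viderman's decoder for expander codes \cite{vidFind}; one-round versions appear in \cite{feldman,vidLP,CSW}. The sum over the paths that meet the set is a level-set form of the collision count in \cite[Lemma~9]{berinde}. The sum over the other paths is a quantitative form of the fact that a zero measurement forces nonnegative unknowns to vanish. That fact and the role of constant column sums are both used in \cite{KDXH}. What we add is the combination and the resulting bound.

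Section~\ref{S:graph} describes the bipartite graph of a network. Section~\ref{S:exp} states the results, first for one congested link and then for $k$. Section~\ref{S:eval} compares the proofs and tests the hypotheses, and Section~\ref{S:concl} concludes. The proofs are in the Appendix, where that of Theorem~\ref{T:main} can be read on its own.

\emph{Notations}: links are numbered $1,\dots,n$. For a set $S$ of links, $S^c$ is its complement, and $\bx_S$ agrees with $\bx$ on $S$ and is zero elsewhere. We write $\nm{\bx}=\sum_j|x_j|$.

\section{Routing Matrix as a Bipartite Graph}\label{S:graph}

We identify a path $P$ with its set of links, so the corresponding row of Eq.~\eqref{E:model} reads $y_P=\sum_{j\in P}x_j$. The bipartite graph $G$ of $\bR$ has the links on the left and the paths on the right, and joins $j$ to $P$ when $j\in P$.

For a set $\Phi$ of links, $N(\Phi)$ is the set of paths that meet $\Phi$. The degree $d_j=|N(\{j\})|$ is the sum of column $j$ of $\bR$. As in \cite{FR}, links that lie on no path are discarded, so $d_j\ge1$.

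\section{Expansion and Identifiability}\label{S:exp}

\subsection{Expander Graphs}

\begin{definition}
The graph $G$ is a $(\phi,d,\epsilon)$-expander if every link has degree $d$ and
\begin{equation}\label{E:exp}
|N(\Phi)|\ge(1-\epsilon)d|\Phi|\quad\text{whenever }|\Phi|\le\phi.
\end{equation}
\end{definition}

Our bounds apply to every $\bx'\in\mathbb{R}^n$ with
\begin{equation}\label{E:est}
\bR\bx'=\bR\bx,\qquad\nm{\bx'}\le\nm{\bx},
\end{equation}
and hence to every solution of the LP. The error constant of \cite{FR} is
\[
f(\epsilon)=\frac{2(1+2\epsilon)}{1-2\epsilon}.
\]

\subsection{1-identifiability}

With a single congested link, the signs of the entries do not matter, and neither does regularity.

\begin{theorem}\label{T:one}
Let $\bx,\bx'\in\mathbb{R}^n$ satisfy Eq.~\eqref{E:est}, and let $|S|=1$. Then $\nm{\bx-\bx'}\le C\nm{\bx_{S^c}}$, where
\begin{itemize}
\item[(a)] $C=2/(1-2\epsilon)$ if $G$ is a $(2,d,\epsilon)$-expander with $0\le\epsilon<1/2$;
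\item[(b)] $C=4D+2$ if the columns of $\bR$ are distinct and $D=\max_jd_j$.
\end{itemize}
\end{theorem}

\emph{Proof}: see Appendix.

Part (a) contains \cite[Lemma~1]{FR}, because $C\le f(\epsilon)$. By part (b), when the columns are distinct, a vector with at most one nonzero entry is the unique solution of its LP. Such a network is therefore 1-identifiable. This contains \cite[Thm.~2]{FR}, which assumes that the links of each degree $d$ form a $(2,d,1/4)$-expander. Indeed, two links of equal degree then share at most half of their paths, so all columns are distinct.

\subsection{k-identifiability}

We now state the main theorem. It makes no assumption on the sizes of the delays or on the location of the congested links.

\begin{theorem}\label{T:main}
Let $G$ be a $(2k,d,\epsilon)$-expander with $k\ge1$ and $0\le\epsilon<1/2$. Let $\bx\in[0,\infty)^n$ be a delay vector, and let $\bx'\in\mathbb{R}^n$ satisfy Eq.~\eqref{E:est}. Then, for every set $S$ of at most $k$ links,
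\begin{equation}\label{E:main}
\nm{\bx-\bx'}\le g(\epsilon)\nm{\bx_{S^c}},\quad g(\epsilon)=\frac{2(1-\epsilon)}{(1-2\epsilon)^2}.
\end{equation}
\end{theorem}

\emph{Proof}: see Appendix.

For $0\le\epsilon\le1/4$ we have
\[
f(\epsilon)-g(\epsilon)=\frac{2\epsilon(1-4\epsilon)}{(1-2\epsilon)^2}\ge0.
\]
Taking expectations in Eq.~\eqref{E:main} therefore gives the theorem of Firooz and Roy.

\begin{corollary}[{\cite[Thm.~3]{FR}}]\label{C:FR}
Let $G$ be a $(2k,d,\epsilon)$-expander with $\epsilon\le1/4$. Let the delay vector $\bx$ and the congested set $\rS$, with $|\rS|\le k$, have any joint distribution, and let $\bx'$ solve Eq.~\eqref{E:LP}. Then
\[
\mathbb{E}\big[\nm{\bx-\bx'}\big]\le f(\epsilon)\,\mathbb{E}\big[\nm{\bx_{\rS^c}}\big].
\]
\end{corollary}

The first two steps of the proof do not use the sign of $\bx$. They also give the following sharpening of \cite[Thm.~3]{berinde}.

\begin{corollary}\label{C:signed}
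If $\epsilon<1/4$, Theorem~\ref{T:main} holds for all $\bx\in\mathbb{R}^n$ with $2/(1-4\epsilon)$ in place of $g(\epsilon)$.
\end{corollary}

\emph{Proof}: see Appendix.

\section{Evaluation of the Results}\label{S:eval}

\subsection{Comparison with Earlier Proofs}\label{SS:compare}

The argument for \cite[Thm.~3]{FR} imports the $l_1$ restricted isometry property and a lower bound on the number of paths in an expander. From these it derives an averaged null space inequality, \cite[Lemma~3]{FR}, which it then converts into an error bound. The lemma treats the paths through the congested links as uniformly random. It also keeps the null vector fixed while $\rS$ varies, whereas the error $\bx'-\bx$ depends on $\rS$. A bound for each $S$ avoids both difficulties.

The shortest complete proof of a comparable bound that we know is that of \cite{berinde}. It proves the isometry property, sorts a null vector into blocks of size $k$, charges each block to the previous one, and converts the resulting null space inequality into an error bound. It does not reach Corollary~\ref{C:FR}, as Table~\ref{Tab} shows. The route through \cite{feldman,vidLP,DSV} allows weaker expansion, but needs a matching theorem, a dual witness, and a transfer from binary codes. The proof of Theorem~\ref{T:main} needs no blocks, matchings, duality, or conversion step.

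\begin{table}[t]
\centering
\caption{Error constants for delay vectors on a $(2k,d,\epsilon)$-expander}
\label{Tab}
\begin{tabular}{|l|c|c|c|c|}
\hline
$\epsilon$ & $1/8$ & $1/6$ & $1/4$ & $1/3$\\ \hline
$2(1-2\epsilon)/(1-6\epsilon)$, from \cite{berinde} & $6$ & -- & -- & --\\
$f(\epsilon)$, stated in \cite{FR} & $10/3$ & $4$ & $6$ & --\\
$g(\epsilon)$, Theorem~\ref{T:main} & $28/9$ & $15/4$ & $6$ & $12$\\ \hline
\end{tabular}
\end{table}

\subsection{Necessity of the Hypotheses}

\emph{Expansion}: two links in series on a single path form a $(2k,1,1/2)$-expander, and they cannot be told apart. Hence the range $\epsilon<1/2$ in Theorem~\ref{T:main} cannot be enlarged.

\emph{Regularity}: \cite[Thm.~4]{FR} asserts that the LP recovers $k$-sparse delay vectors whenever the links of each degree $d$ form a $(2k,d,1/4)$-expander. This fails for every $k\ge2$. Probe a star with three links from one leaf to the other two, so that
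\[
\bR=\begin{bmatrix}1&0&1\\0&1&1\end{bmatrix}.
\]
Both degree classes are expanders with $\epsilon=0$. However, for $\bx=(1,1,0)$ the unique solution of the LP is $(0,0,1)$.

\emph{Sign}: delays are nonnegative, and our proof uses this. The next lemma shows that expansion alone cannot give Corollary~\ref{C:FR} for signed vectors.

\begin{lemma}\label{L:signed}
There exist an $(8,d,1/4)$-expander and a signed vector $\bx$ for which the unique solution $\bx'$ of Eq.~\eqref{E:LP} satisfies $\nm{\bx-\bx'}>f(1/4)\nm{\bx_{S^c}}$, where $S$ indexes the four entries of $\bx$ of largest magnitude.
\end{lemma}

\emph{Proof}: see Appendix.

\section{Conclusion}\label{S:concl}

The error bound of Firooz and Roy follows from one greedy enlargement of the congested set and two sums over paths. It holds for each congestion pattern, and a bound of the same form holds exactly in the range $\epsilon<1/2$. We have not determined the best constant for general $k$.

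\appendices
\section{Proofs of the Results}

Throughout, $\bw=\bx'-\bx$. Since $\bR\bw=\mathbf{0}$, the entries of $\bw$ sum to zero along every path.

\medskip
Proof of \emph{Theorem}~\ref{T:one}: by Eq.~\eqref{E:est} and the triangle inequality,
\[
\nm{\bx}\ge\nm{\bx_S}-\nm{\bw_S}+\nm{\bw_{S^c}}-\nm{\bx_{S^c}}.
\]
For any set $S$, this rearranges to the standard inequality
\begin{equation}\label{E:cone}
\nm{\bw}\le2\nm{\bw_S}+2\nm{\bx_{S^c}}.
\end{equation}
Let $S=\{i\}$, and let $c_j$ count the paths that contain both $i$ and $j$. Summing over the paths through $i$ gives $\sum_jc_jw_j=0$. Summing over all paths gives $\sum_jd_jw_j=0$.

(a) Eq.~\eqref{E:exp} gives $0\le c_j\le2\epsilon d$ for $j\ne i$. We center the coefficients (compare \cite{BEZ}) to get $\sum_j(c_j-\epsilon d)w_j=0$. Hence $(1-\epsilon)|w_i|\le\epsilon\nm{\bw_{S^c}}$, that is, $|w_i|\le\epsilon\nm{\bw}$. Substitute this into Eq.~\eqref{E:cone}.

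(b) Put $\gamma_j=c_j/d_i-(d_j-c_j)/(D+1)$, so that $\sum_j\gamma_jw_j=0$ and $\gamma_i=1$. For $j\ne i$ the two columns differ, so $c_j<d_i$ or $c_j<d_j$. In either case $|\gamma_j|\le D/(D+1)$. Hence $|w_i|\le\frac{D}{2D+1}\nm{\bw}$, and we substitute this into Eq.~\eqref{E:cone}.\hfill$\blacksquare$

\medskip
Proof of \emph{Theorem}~\ref{T:main}:

\textbf{Step 1: enlarge $S$.} Start with $U=S$. While some link outside $U$ has more than $2\epsilon d$ of its paths in $N(U)$, add one such link to $U$. After $k$ additions we would have $|U|\le2k$ and
\[
|N(U)|<d|U|-2\epsilon dk\le(1-\epsilon)d|U|,
\]
contrary to Eq.~\eqref{E:exp}. So the process stops with $|U|<2k$, and each link outside $U$ then has at most $2\epsilon d$ paths in $N(U)$.

\textbf{Step 2: paths that meet $U$.} For $P\in N(U)$, let $m_P=\max_{j\in P\cap U}|w_j|$. Put $U_t=\{j\in U:|w_j|>t\}$. Then $m_P>t$ exactly when $P\in N(U_t)$, so Eq.~\eqref{E:exp} gives
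\[
\sum_{P\in N(U)}m_P=\int_0^\infty|N(U_t)|\,\mathrm{d}t\ge(1-\epsilon)d\nm{\bw_U}.
\]
Since $\bw$ sums to zero along $P$, we have $2m_P\le\sum_{j\in P}|w_j|$. Summing this over $P\in N(U)$ and using Step~1,
\[
2(1-\epsilon)d\nm{\bw_U}\le d\nm{\bw_U}+2\epsilon d\nm{\bw_{U^c}}.
\]
Equivalently,
\begin{equation}\label{E:inside}
(1-2\epsilon)\nm{\bw}\le\nm{\bw_{U^c}}.
\end{equation}

\textbf{Step 3: paths that avoid $U$.} All columns of $\bR$ have the same sum, so $\sum_jx'_j=\sum_jx_j=\nm{\bx}\ge\nm{\bx'}$. Thus $\bx'$ is nonnegative. Now add the rows of $\bR\bx'=\bR\bx$ that lie outside $N(U)$. They contain no link of $U$, and by Step~1 they contain every other link between $(1-2\epsilon)d$ and $d$ times. Therefore
\begin{equation}\label{E:outside}
(1-2\epsilon)\nm{\bx'_{U^c}}\le\nm{\bx_{U^c}}.
\end{equation}

From Eqs.~\eqref{E:inside} and \eqref{E:outside} and $U\supseteq S$, we conclude that
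\[
\nm{\bw}\le\frac{\nm{\bx_{U^c}}+\nm{\bx'_{U^c}}}{1-2\epsilon}\le\frac{2(1-\epsilon)}{(1-2\epsilon)^2}\nm{\bx_{S^c}}.
\]
\hfill$\blacksquare$

\medskip
Proof of \emph{Corollary}~\ref{C:signed}: Eq.~\eqref{E:inside} uses only $\bR\bw=\mathbf{0}$, and it gives $\nm{\bw_S}\le\nm{\bw_U}\le2\epsilon\nm{\bw}$. Substitute this into Eq.~\eqref{E:cone}.\hfill$\blacksquare$

\medskip
Proof of \emph{Lemma}~\ref{L:signed}: the columns are indexed by $S=\{a_+,a_-,b_+,b_-\}$ and by two further disjoint sets $T_+,T_-$ of size $500$. Write $T=T_+\cup T_-$. The rows form the four families below. Within a family all choices occur equally often, which is possible for a suitably divisible $d$.
\begin{enumerate}
\item There are $d/2$ rows $\{a_+,a_-\}$.
\item For each sign there are $d/2$ rows $\{a_\pm\}\cup A$, with $A\subset T_\pm$ and $|A|=240$.
\item For each sign there are $d$ rows $\{b_\pm\}\cup B$, with $B\subset T_\pm$ and $|B|=20$.
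\item There are $360d$ rows $\{u,v\}$, with $u\in T_+$ and $v\in T_-$.
\end{enumerate}
An element of $T$ lies in $0.24d$, $0.04d$ and $0.72d$ rows of families 2, 3 and 4, respectively. So every column has degree $d$. The null space is spanned by the vector $\bz$ that equals $\mp1$ on $T_\pm$, $\pm240$ at $a_\pm$, and $\pm20$ at $b_\pm$. Indeed, family~4 fixes a null vector on $T$ up to scale, and families 2 and 3 fix the rest.

To check expansion, let $\Phi$ contain $p$ of the $a_\pm$, $q$ of the $b_\pm$, and $t$ elements of $T$, with $p+q+t\le8$. We have
\[
d|\Phi|-|N(\Phi)|=\sum_P\max(|P\cap\Phi|-1,0).
\]
Families 1 and 2 contribute at most $pd/4$ and $0.24td$ to this sum. Family~4 contributes at most $(t^2/4)\,360d/500^2\le0.003td$. If $q=0$, family~3 contributes at most $\binom{t}{2}(0.04)^2d\le0.006td$. If $q\ge1$, then $t\le7$ and it contributes at most $0.04td\le0.006td+qd/4$. The total is at most $(p+q+t)d/4$, so the graph is an $(8,d,1/4)$-expander.

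Choose $L\subset T$ with $|L|=241$, and let $\bx=\bz_{S\cup L}$. The feasible points of the LP are $\bx-\tau\bz$ for $\tau\in\mathbb{R}$, with norm $761|1-\tau|+759|\tau|$. The unique minimum is at $\tau=1$. The error is thus $\nm{\bz}=1520$, while $f(1/4)\nm{\bx_{S^c}}=6\cdot241=1446$.\hfill$\blacksquare$

\end{document}
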